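# A Short Proof of the Optimal Design Theorem for Staggered Rollouts

Claude

*Autonomous unpublished manuscript*

In a staggered rollout, units start treatment at different times and never stop. Xiong, Athey, Bayati, and Imbens gave conditions under which such a design is optimal in a panel model with unit and time effects, observed and latent covariates, and $\ell$ periods of carryover. We give a short, self-contained proof of their theorem. Two completions of the square reduce the design problem to finding the point of a cube that is closest to a linear ramp. One estimate then shows that the proposed treatment path is both feasible and optimal. The proof also weakens the required number of periods from about $\ell^2/8$ to about $\ell^2/12$, and the constant $1/12$ is sharp. As a consequence, we obtain the $1+O(1/N^2)$ guarantee for rounded designs with $N$ units, including when there are latent covariates and carryover effects.

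*Key words:* Experimental Design, Staggered Rollouts, Stepped Wedge Designs, Carryover Effects, Stratification

## 1. Introduction

Many interventions are hard to withdraw. An experimenter who tests one on $N$ units over $T$ periods can choose only when each unit starts, and this choice determines how precisely the effects are estimated. Xiong et al. (2019) found that the treated fraction should grow linearly when the effect is immediate, and along an S-shaped path when the effect carries over. In both cases the design should balance the covariates.

In this paper, we reprove the most general form of this result, their Theorem 5, together with its cases without carryover, their Theorems 1 and 3. The original proof has two long parts. The first computes the precision of the estimator by block matrix inversion. The second verifies the Karush–Kuhn–Tucker (KKT) conditions of a quadratic program at a point that is defined through a linear system.

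Our main contribution is to replace both parts, as shown in Table 1. For the first, we write the precision as a maximum over contrasts, so that no inverse has to be computed. For the second, we work with the deviation of the treatment path from a linear ramp. This deviation is the fixed point of a map with nonnegative coefficients, and all the required inequalities follow from one upper bound on that map.

| Step | Xiong et al. (2019) | This paper |
|---|---|---|
| Fixed effects | Block inversion and a count of adoption cohorts | Variance of a $\{0,2\}$-valued vector |
| Covariates | Nested block inversions and low-rank updates | One completed square, Eq. (8) |
| Carryover | KKT system, with separate even and odd arguments for the range, the monotonicity, and the multiplier signs | One estimate, Eq. (10) |

**Table 1** The three steps of the two proofs.

The shorter argument also gives more. It needs a weaker assumption on $T$ and no orthogonality between observed and latent covariates. It extends the rounding guarantee to the full model, and it shows that the exact constant in the original guarantee requires a different rule for breaking ties.

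Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Appendices A–C contain the entire proof of the main theorem. Appendix D treats rounding and sharpness.

### 1.1. Related Literature

The closest work is Xiong et al. (2019), which contains the only proof of the full theorem that we know. The model, the optimal path, and the balance conditions are theirs. We also keep their overall plan: split the objective into $\ell+1$ time windows, reduce to a quadratic function of the treated fractions, and check first-order conditions using time-reversal symmetry. For $\ell=0$, they too complete the square around the linear path, in their analysis of rounding. Theorem and equation numbers attributed to them refer to the preprint. A revised version appeared as Xiong et al. (2024), and we have not compared our proof with that version's.

Optimal rollouts without covariates or carryover were studied earlier as stepped wedge trials with random cluster effects (Lawrie et al. 2015, Girling and Hemming 2016). Time-reversal symmetry is known there as centrosymmetry (Bowden et al. 2021). Our simplification mainly concerns covariates and carryover, which those analyses do not cover.

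Our tools are standard. Writing a variance as a sum over pairs is Lagrange's identity, and Ishimaru (2021) applies it to two-way fixed effects regression. The variational formula for the precision is a form of the Gauss–Markov theorem familiar in optimal design (see Pukelsheim 1993). We derive the form that we need.

## 2. Model and Problem Statement

### 2.1. Data Model

There are $N$ units, $T$ periods, and $\ell\ge0$ lags. Throughout,
$$n=T-\ell\ge2,\qquad h=\lfloor \ell/2\rfloor,\qquad m=\ell-h .$$
A design is a matrix $Z=[z_{it}]\in\{-1,1\}^{N\times T}$, where $1$ means treated. Its columns are $z_1,\dots,z_T$. Its *path* is the vector $\omega\in[-1,1]^T$ with $\omega_t=\frac1N\sum_i z_{it}$.

**Assumption 1 (Data Model).** For $\ell<t\le T$,
$$Y_{it}=\alpha_i+\beta_t+X_i^\top\theta_t+\tau_1z_{it}+\dots+\tau_{\ell+1}z_{i,t-\ell}+u_i^\top v_t+\varepsilon_{it}.$$
The parameters $\alpha_i,\beta_t,\theta_t,\tau_j$ are unknown. The observed covariates $X_i^\top$ and latent covariates $u_i^\top$ are the rows of fixed matrices $X\in\mathbb R^{N\times r}$ and $U\in\mathbb R^{N\times k}$, where $r,k\ge0$. The $\varepsilon_{it}$ and the coordinates of the $v_t$ are uncorrelated, with mean zero and variance one.

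**Assumption 2 (Irreversible Treatment).** Every design satisfies $z_{it}\le z_{i,t+1}$ for all $i$ and all $t<T$.

### 2.2. Objective

For $1\le j\le\ell+1$, let $W_j=\{j,\dots,j+n-1\}$ be the $j$-th *window*, and let $Z_j$ consist of the columns of $Z$ in $W_j$. The matrices $Z_j$ are the treatment regressors. The errors have covariance $\Sigma=I_n\otimes(I_N+UU^\top)$. Let the columns of $\Gamma$ be a basis for the space of vectorized $N\times n$ matrices of the form $\alpha\mathbf 1^\top+\mathbf 1\beta^\top+X\theta^\top$. The trace of the precision matrix of the generalized least squares estimator of $(\tau_1,\dots,\tau_{\ell+1})$ is
$$J(Z)=\sum_{j=1}^{\ell+1}\operatorname{vec}(Z_j)^\top M\operatorname{vec}(Z_j),\qquad M=\Sigma^{-1}-\Sigma^{-1}\Gamma(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}\Gamma^\top\Sigma^{-1}. \tag{1}$$
A design is *optimal* if it maximizes $J$. This is program (15) of Xiong et al. (2019). When $\ell=0$, we have $J(Z)=1/\operatorname{Var}(\hat\tau_1)$, and the problem is their program (4).

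## 3. Results

For $a\in\mathbb R^T$, let $\bar a_j$ be the mean of $a$ over $W_j$, and define
$$Q(a)=\sum_{j=1}^{\ell+1}\sum_{t\in W_j}(a_t-\bar a_j)^2=a^\top Ha,\qquad (Ha)_t=\sum_{j:\,t\in W_j}(a_t-\bar a_j). \tag{2}$$
The matrix $H$ is symmetric and positive semidefinite. The *ramp* $\lambda\in\mathbb R^T$ is
$$\lambda_t=\frac{2t-1-T}{n}=-1+\frac{2t-\ell-1}{n}.$$
We write $P_d=I_d-\frac1d\mathbf 1\mathbf 1^\top$. Norms and inner products of matrices are those of Frobenius.

### 3.1. Models without Covariates

Without covariates, $M$ removes row and column means, so the objective is
$$J_0(Z)=\sum_{j=1}^{\ell+1}\|P_NZ_jP_n\|^2 .$$

**Lemma 1 (Fixed Effects Only).** *Every design satisfies $J_0(Z)=N\,[\,Q(\lambda)-Q(\omega-\lambda)\,]$.*

**Intuition.** The best path is the one closest to the ramp, with squared distance measured by $Q$. For $\ell\le1$, the ramp lies in $[-1,1]^T$ and is itself the answer. For larger $\ell$, it leaves the cube at both ends, and this produces the S-shape.

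### 3.2. Models with Covariates

Call $Z$ *balanced* if $X^\top P_Nz_t$ and $U^\top P_Nz_t$ do not depend on $t$. For centered covariates, this says that $\sum_iX_iz_{it}$ and $\sum_iu_iz_{it}$ do not depend on $t$. A *stratum* is the set of all units with a given value of $(X_i,u_i)$. Let $N_g$ be the size of stratum $g$, and let $Z^{(g)}$ be its rows of $Z$, regarded as a design on $N_g$ units.

**Lemma 2 (Observed and Latent Covariates).** *Every design satisfies*
$$\sum_gJ_0(Z^{(g)})\le J(Z)\le J_0(Z).$$
*If $Z$ is balanced, then $J(Z)=J_0(Z)$.*

The lower bound is needed only for rounding.

### 3.3. Extension to Carryover Treatment Effects

Define a matrix $A$ and a vector $b$, with indices $s,t\in\{h+1,\dots,\ell\}$, by
$$A_{ts}=t\,1_{\{s=t\}}-\frac{\min(\ell+1-s,\ \ell+1-t)}{n},\qquad b_t=-t+\frac{t^2}{n}-\frac1n\sum_{p=1}^{\ell+1-t}(h+1-p). \tag{3}$$
The path proposed by Xiong et al. (2019, Eqs. (17), (22), and (23)) is
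$$\omega^*_t=\begin{cases}-1,& t\le h,\\ (A^{-1}b)_t,& h<t\le\ell,\\ \lambda_t,&\ell<t\le T-\ell,\\ -\omega^*_{T+1-t},& t>T-\ell.\end{cases} \tag{4}$$
For $\ell=0$, it is $\omega^*_t=(2t-1-T)/T$.

**Theorem 1 (Carryover Effects with Covariates).** *Suppose that Assumptions 1–2 hold and*
$$T-\ell\ \ge\ \frac{(\ell+2)(\ell+4)}{12}. \tag{5}$$
*Then $\omega^*$ is well defined, nondecreasing, and contained in $[-1,1]^T$. Every balanced design with path $\omega^*$ is optimal. In particular, a design is optimal if each stratum has path $\omega^*$.*

**Remark 1.** For $\ell=0$, condition (5) always holds, and we recover Theorems 1 and 3 of Xiong et al. (2019). For $\ell\ge1$, their Theorem 5 assumes $T>(\ell^3+13\ell^2+7\ell+3)/(8\ell)$. This implies (5), because it gives
$$T-\ell>\frac{\ell^2+5\ell+7}{8}>\frac{\ell^2+6\ell+8}{12}.$$
Their assumption $X^\top U=0$ is not needed.

**Remark 2.** Condition (5) cannot be dropped (compare their Remark 9), and its leading constant is sharp. If $\ell$ is even and $\ell\le n<(\ell+1)(\ell+2)/12$, then (4) is not a minimizer of $Q(\omega-\lambda)$ among nondecreasing paths in the cube. We prove this in Appendix D.

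#### 3.3.1. Overview of the Proof of Theorem 1

By Lemmas 1 and 2, it suffices to show that $\omega^*$ minimizes the convex function $Q(\omega-\lambda)$ over $[-1,1]^T$. We minimize over the whole cube, so monotonicity requires no multipliers. The next lemma gives the signs of the gradient.

**Lemma 3 (Gradient at $\omega^*$).** *Under (5), the path $\omega^*$ is well defined, nondecreasing, and contained in $[-1,1]^T$. The vector $\gamma=H(\omega^*-\lambda)$ satisfies*
$$\gamma_t\ge0\ \ (t\le h),\qquad \gamma_t=0\ \ (h<t\le T-h),\qquad\gamma_t\le0\ \ (t>T-h).$$

To prove it, we write $\omega^*=\lambda+x/n$. On the first $\ell$ periods, $(Hx)_t=tx_t-(Kx)_t$ for a matrix $K$ with nonnegative entries. The bound $0\le(Kx)_t\le m$ keeps the unknown coordinates of $x$ in $[0,1]$, which gives feasibility. The same bound gives the signs.

#### 3.3.2. Integrality Gap

The number $N_g(1+\omega^*_t)/2$ need not be an integer. Order the units in each stratum, and let $Z^{\rm rnd}$ treat the first
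$$\Big\lfloor \frac{N_g(1+\omega_t^*)}{2}+\frac12\Big\rfloor$$
units of stratum $g$ at time $t$. This rounds to the nearest integer, with ties rounded up. Assumption 2 holds because $\omega^*$ is nondecreasing. Let $N_{\min}=\min_gN_g$.

**Theorem 2 (Rounding).** *Under the assumptions of Theorem 1,*
$$J(Z^{\rm rnd})\ge\Big(1-\frac{c}{N_{\min}^2}\Big)\max_ZJ(Z),\qquad c=\begin{cases}1,&\ell=0,\\ 16/3,&\ell\ge1.\end{cases}$$

Thus, for $\ell=0$ and $N_{\min}\ge2$, the variance is at most $(1-N_{\min}^{-2})^{-1}$ times the optimum. This implies the bounds in Theorems 2 and 4 of Xiong et al. (2019) for our tie rule. For every $\ell$, the approximation factor for $J$ is $1+O(1/N^2)$ when the stratum shares are bounded away from zero.

**Remark 3.** The preprint rounds ties down in the first half of the experiment and up in the second. With that rule, the constant in its Theorem 2 is too small. Take $N=6$, $T=2$, $\ell=0$, and no covariates. Lemma 1 gives $J=3\Delta(2-\Delta)$, where $\Delta=\omega_2-\omega_1$. That rule treats one unit and then five, so $J=8/3$. Treating two and then five gives $J=3$. The variance ratio is $9/8$, which exceeds the stated bound of $36/35$. The order of the guarantee is unaffected: our proof gives $c=4$ for that rule when $\ell=0$.

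## 4. Concluding Remarks

The optimal staggered rollout follows the path in $[-1,1]^T$ that is closest to a linear ramp. Covariates can only lower the precision, and they cost nothing when the design is balanced. With carryover, these statements concern the trace of the precision matrix, as does the original theorem. Criteria such as the determinant also involve products between different windows, and we have not treated them.

## Appendix A: No Covariates

*Proof of Lemma 1.* Fix a window $W_j$, and let $s,t$ range over it. Any $n$ vectors $a_t$ with mean $\bar a$ satisfy
$$\sum_t\|a_t-\bar a\|^2=\frac1n\sum_{s<t}\|a_t-a_s\|^2 . \tag{6}$$
Apply this to $a_t=P_Nz_t$. For $s<t$, the entries of $z_t-z_s$ lie in $\{0,2\}$ and have mean $\omega_t-\omega_s$. Their variance is therefore $2(\omega_t-\omega_s)-(\omega_t-\omega_s)^2$, and
$$\frac1N\|P_NZ_jP_n\|^2=\frac2n\sum_{s<t}(\omega_t-\omega_s)-\frac1n\sum_{s<t}(\omega_t-\omega_s)^2 .$$
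In the first sum, the coefficient of $\omega_t$ is the number of earlier periods in the window minus the number of later ones:
$$(t-j)-(j+n-1-t)=n(\lambda_t-\bar\lambda_j). \tag{7}$$
Using (6) on the second sum, the right side becomes $2\sum_t(\lambda_t-\bar\lambda_j)\omega_t-\sum_t(\omega_t-\bar\omega_j)^2$. Summing over $j$ gives
$$J_0(Z)/N=2\omega^\top H\lambda-Q(\omega)=Q(\lambda)-Q(\omega-\lambda).\qquad\square$$

## Appendix B: With Covariates

*Proof of Lemma 2.* By (1), $z^\top Mz$ is the squared length of the projection of $\Sigma^{-1/2}z$ onto the orthogonal complement of the columns of $\Sigma^{-1/2}\Gamma$. This complement is $\{\Sigma^{1/2}c:\Gamma^\top c=0\}$. The squared length of the projection of a vector $y$ onto a subspace is the maximum of $2w^\top y-\|w\|^2$ over $w$ in that subspace. Hence
$$\operatorname{vec}(Z_j)^\top M\operatorname{vec}(Z_j)=\max_C\ \big\{2\langle C,Z_j\rangle-\|C\|^2-\|U^\top C\|^2\big\},$$
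where $C$ ranges over the $N\times n$ matrices with zero row sums, zero column sums, and $X^\top C=0$.

Put $D=P_NZ_jP_n$. Every such $C$ has $\langle C,Z_j\rangle=\langle C,D\rangle$, so the expression in braces equals
$$\|D\|^2-\|C-D\|^2-\|U^\top C\|^2 . \tag{8}$$
This is at most $\|D\|^2$. If $Z$ is balanced, then $X^\top D=0$ and $U^\top D=0$, so $C=D$ is allowed and attains $\|D\|^2$.

For the lower bound, let the rows of $C$ in stratum $g$ be $P_{N_g}Z_j^{(g)}P_n$. Each column of $C$ sums to zero within each stratum, so $X^\top C=0$ and $U^\top C=0$. This $C$ is allowed and has value $\sum_g\|P_{N_g}Z_j^{(g)}P_n\|^2$. Summing over $j$ proves all three claims. $\square$

## Appendix C: Extension to Carryover Effects

*Proof of Lemma 3.* For $\ell=0$, we have $\omega^*=\lambda$ and the claims are immediate. Let $\ell\ge1$. The right side of (5) equals $\ell+((\ell-3)^2-1)/12$, so the integer $n$ is at least $\ell$.

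**1. A formula for $H$.** Call $a\in\mathbb R^T$ *odd* if $a_{T+1-t}=-a_t$ for all $t$. The ramp is odd. Time reversal permutes the windows, so if $a$ is odd, then $Ha$ is odd and $\sum_j\bar a_j=0$. The *middle* periods $\ell<t\le n$ lie in every window, so $(Ha)_t=(\ell+1)a_t$ there.

A period $t\le\ell$ lies exactly in $W_1,\dots,W_t$, so $(Ha)_t=ta_t-\sum_{j\le t}\bar a_j$. The middle periods cancel in each $\bar a_j$. Of these $t$ windows, $\min(s,t)$ contain a given period $s\le\ell$, and $\max(0,s+t-\ell-1)$ contain its mirror image $T+1-s$. The difference of the two counts is $\min(d_s,d_t)$, where $d_s=\min(s,\ell+1-s)$. Thus, for odd $a$ and $t\le\ell$,
$$(Ha)_t=ta_t-(Ka)_t,\qquad (Ka)_t=\frac1n\sum_{s=1}^{\ell}\min(d_s,d_t)\,a_s . \tag{9}$$
Note that $d_s=s$ for $s\le h$, while $d_s=\ell+1-s$ runs through $m,\dots,1$ for $h<s\le\ell$.

**2. The estimate.** Let $B$ be the set of odd vectors $x$ with
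$$x_t=\ell+1-2t\ \ (t\le h),\qquad 0\le x_t\le1\ \ (h<t\le\ell),\qquad x_t=0\ \ (\ell<t\le n).$$
For $x\in B$ and $t\le\ell$,
$$0\le(Kx)_t\le\frac1n\Big[\sum_{s=1}^{m}s(\ell+1-2s)+\sum_{s=1}^ms\Big]=\frac mn\cdot\frac{(m+1)(3\ell+4-4m)}{6}\le m. \tag{10}$$
Here the first sum may run to $m$ instead of $h$ because any added term is zero. The last inequality follows from (5): the second fraction equals $(\ell+2)(\ell+4)/12$ for even $\ell$ and $(\ell+2)(\ell+3)/12$ for odd $\ell$.

Consider the map that replaces $x_t$ by $(Kx)_t/t$ for all $h<t\le\ell$ and updates the mirror coordinates to keep $x$ odd. These indices satisfy $t\ge m$, so by (10) the map sends $B$ into itself. It is a contraction in the maximum norm, because
$$\frac1{nt}\sum_{s=h+1}^{\ell}\min(d_s,d_t)\le\frac{1+\dots+m}{nm}=\frac{m+1}{2n}<1 . \tag{11}$$
Let $x\in B$ be its fixed point, and put $w=\lambda+x/n$.

**3. Signs and feasibility.** By Step 1 and the choice of $x$, we have $(Hx)_t=0$ for $h<t\le n$. For $t\le h$, both $t$ and $x_t$ are at least $1$, so
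$$tx_t\ \ge\ t+x_t-1\ =\ \ell-t\ \ge\ m\ \ge\ (Kx)_t .$$
Hence $(Hx)_t\ge0$ there. Since $Hx$ is odd, $H(w-\lambda)$ has all the signs stated in the lemma.

Next, $n(1+w_t)=2t-\ell-1+x_t$. This is zero for $t\le h$ and nonnegative at $t=h+1$. It is nondecreasing on $h<t\le T-h$, because $|x_t|\le1$ there. Since $w$ is odd, it is nondecreasing throughout and lies in $[-1,1]^T$.

**4. Agreement with (4).** The vector $w$ is odd, equals $-1$ for $t\le h$, and equals $\lambda$ on the middle periods. For $h<t\le\ell$, summing (7) over $j\le t$ gives $(H\lambda)_t=t^2/n-t$. By (9), the equation $(Hw)_t=(H\lambda)_t$ reads
$$tw_t-\frac1n\sum_{s=h+1}^{\ell}\min(d_s,d_t)\,w_s=-t+\frac{t^2}n-\frac1n\sum_{s=1}^h\min(s,d_t).$$
The last sum counts the pairs $1\le p\le s\le h$ with $p\le d_t$. Since $d_t\le h+1$, it equals $\sum_{p=1}^{d_t}(h+1-p)$. These equations are therefore $A(w_{h+1},\dots,w_\ell)^\top=b$. By (11), $A$ is strictly diagonally dominant and hence invertible. So $w=\omega^*$. $\square$

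*Proof of Theorem 1.* The first assertion is part of Lemma 3. Put $\kappa=Q(\lambda)-Q(\omega^*-\lambda)$. For any $\omega\in[-1,1]^T$, expanding the square gives
$$Q(\lambda)-Q(\omega-\lambda)=\kappa-2\gamma^\top(\omega-\omega^*)-Q(\omega-\omega^*)\le\kappa . \tag{12}$$
The inequality holds because, by Lemma 3, $\gamma_t$ can be positive only where $\omega^*_t=-1$ and negative only where $\omega^*_t=1$. By Lemmas 1 and 2, every design has $J(Z)\le J_0(Z)\le N\kappa$. A balanced design with path $\omega^*$ attains equality in both places.

Finally, suppose that each stratum has path $\omega^*$. Then $Z$ has path $\omega^*$, and $P_Nz_t$ sums to zero within each stratum. Hence $X^\top P_Nz_t=0$ and $U^\top P_Nz_t=0$, so $Z$ is balanced. $\square$

## Appendix D: Rounding and Sharpness

*Proof of Theorem 2.* Let $\omega^*+\delta_g$ be the path of stratum $g$ in $Z^{\rm rnd}$. Then $|\delta_{g,t}|\le1/N_g$. Also $\delta_{g,t}=0$ wherever $\omega^*_t=\pm1$, so $\gamma^\top\delta_g=0$. Lemmas 1 and 2 and the identity in (12) give
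$$J(Z^{\rm rnd})\ge\sum_gN_g\,[\,\kappa-Q(\delta_g)\,].$$
Since $\max_ZJ(Z)\le N\kappa$ and $J\ge0$, it suffices to show that $Q(\delta_g)\le c\kappa/N_g^2$. From (2),
$$Q(\delta_g)\le\frac{(\ell+1)n}{N_g^2},\qquad Q(\lambda)=(\ell+1)\frac{n^2-1}{3n}\ge\frac{(\ell+1)n}{4}.$$
Because $n\ge\ell$, the vector $\lambda/2$ lies in the cube, and (12) gives $\kappa\ge\frac34Q(\lambda)$. This proves the bound with $c=16/3$. For $\ell=0$, we have $\kappa=Q(\lambda)$, which gives $c=4$. So far we have not used the direction in which ties are rounded.

Now let $\ell=0$, with ties rounded up. Put $y_t=N_g(2t-1)/(2T)$ and $\rho_t=\lfloor y_t+\frac12\rfloor-y_t$, so that $\delta_{g,t}=2\rho_t/N_g$. The number $\rho_t$ is the representative of $-y_t$ modulo $1$ in $(-\frac12,\frac12]$. Write $N_g/T=p/q$ in lowest terms, so that $q$ divides $T$. Since $y_t$ advances by $p/q$ in each period, $\rho_t$ takes $q$ values spaced $1/q$ apart, each exactly $T/q$ times. Its variance over $t$ is $(1-q^{-2})/12\le(1-T^{-2})/12$. Hence
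$$Q(\delta_g)\le\frac{4T}{N_g^2}\cdot\frac{1-T^{-2}}{12}=\frac{\kappa}{N_g^2}.\qquad\square$$

*Proof of Remark 2.* Let $\ell=2h$ and $\ell\le n<(h+1)(2h+1)/6$. Remove the constraints $x_t\le1$ from the definition of $B$. The map in Step 2 of Appendix C preserves this larger closed set, because $K$ has nonnegative entries. It is still a contraction by (11), and Step 4 still gives $\omega^*=\lambda+x/n$ for its fixed point $x$. Now $x_h=1$, so
$$(Hx)_h\le h-\frac1n\sum_{s=1}^hs(2h+1-2s)=h-\frac{h(h+1)(2h+1)}{6n}<0 .$$
Moreover, $\omega^*_{h+1}\ge-1+1/n>\omega^*_h$. If $\omega^*$ is a nondecreasing path in the cube, it therefore remains one after a small increase in $\omega^*_h$. That increase strictly lowers $Q(\omega-\lambda)$. $\square$
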